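# On the existence of G and η for G-preinvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function is G-preinvex when a convexity-type inequality holds for some increasing function G and some kernel η. We determine when such a pair exists for continuous functions with compact sublevel sets on closed convex subsets of $\mathbb R^n$, provided that the function is quasiconvex or has a single minimizer. The pair exists exactly when the sublevel sets are star-shaped about the minimizers and their radial functions trace, above the minimal level, a continuous curve of locally finite length. If the function is quasiconvex, has an interior minimizer and has no nonglobal local minimizers, the inequality can always be achieved after replacing the weight $\lambda$ on the function values by $\lambda^{(n+1)/2}$. For $n\ge2$ this exponent cannot be lowered. For a single minimizer, an exact criterion is also obtained under Condition C. In contrast, the G-preinvex functions form a non-Borel set among all continuous functions on a cube of dimension at least two.

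*MSC:* 90C26; 26B25

*Keywords:* G-preinvex functions; Quasiconvex functions; Convexifiability; Condition C; Error bound

## 1. Introduction

A notion of generalized convexity is useful in optimization or economics only if the functions possessing it can be recognized. This is hardest when the definition contains an unknown auxiliary function. For invexity the unknown is a kernel $\eta$. Craven and Glover [5] and Ben-Israel and Mond [2] eliminated it by showing that a differentiable function is invex exactly when its stationary points are global minimizers; explicit kernels were recently studied by Nishioka [18]. For convexifiability the unknown is an increasing function $G$ that makes $G\circ f$ convex. De Finetti [8] and Fenchel [10] found quasiconvex functions admitting no such $G$, and Kannai [12] and Crouzeix [6] gave exact criteria.

Antczak [1] combined the two unknowns in the G-preinvex functions, which extend the preinvex functions of Weir and Mond [23]. Luo and Wu [15] added the semistrict version and related the two classes through tests at a single weight, under Condition C. Further properties and optimality conditions were developed in [19,20]. In these works $G$ and $\eta$ are supplied in advance. We know of no earlier criterion that decides from $f$ alone whether they exist.

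This paper treats that existence problem for continuous functions with compact sublevel sets on closed convex sets. When $f$ is quasiconvex or has a single minimizer, the answer depends on whether its sublevel sets form a rectifiable curve. For quasiconvex functions with an interior minimizer and no nonglobal local minimizers, we measure exactly how far G-preinvexity can fail in each dimension. We also solve the problem under Condition C when the minimizer is unique. Finally, we prove that from dimension two on there is no Borel criterion for arbitrary continuous functions.

Section 2 contains definitions and examples. The theorems are stated and discussed in Section 3 and proved in the Appendix. Section 4 lists the questions that remain.

## 2. Preliminaries

Let $K\subseteq\mathbb R^n$ be convex, and let $f:K\to\mathbb R$ have minimum value $0$. Write
$$I=f(K),\qquad C_t=\{x\in K:f(x)\le t\},\qquad S=C_0 .$$
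A *kernel* is a map $\eta:K\times K\to\mathbb R^n$ with $y+\eta(x,y)\in K$. A *scale* is a continuous, strictly increasing function $G:I\to\mathbb R$ with $G(0)=0$. The normalizations of $f$ and $G$ involve no loss of generality.

**Definition 1** ([1,15]). The function $f$ is *G-preinvex* if there are a scale $G$ and a kernel $\eta$ such that $h=G\circ f$ satisfies
$$h(y+\lambda\eta(x,y))\le\lambda h(x)+(1-\lambda)h(y),\qquad x,y\in K,\ \lambda\in[0,1].$$
It is *semistrictly G-preinvex* if, for some scale and kernel, the strict form of this inequality holds whenever $f(x)\ne f(y)$ and $0<\lambda<1$.

**Condition C** ([16]). For all $x,y\in K$ and $\lambda\in[0,1]$,
$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\qquad \eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).$$

To measure the failure of Definition 1, we distort the weight, as in the B-preinvexity of [21].

**Definition 2.** Let $p\ge1$. The function $f$ is *G-preinvex of order $p$* if there are a scale $G$ and a kernel $\eta$ such that $h=G\circ f$ satisfies
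$$h(y+\lambda\eta(x,y))\le\lambda^p h(x)+(1-\lambda^p)h(y),\qquad x,y\in K,\ \lambda\in[0,1].\tag{1}$$

**Definition 3.** The function $f$ is *starlike* if $f(z)\le f(y)$ whenever $y\in K$, $c\in S$ and $z\in[c,y]$.

Quasiconvex functions are starlike, and the set $S$ of a starlike function is convex.

**Definition 4.** A *band* is an interval $[a,b]\subseteq I$ with $a>0$. For a map $\gamma$ from a band into a metric space, put
$$\operatorname{Var}_p(\gamma;[a,b])=\sup\sum_i d(\gamma_{t_{i-1}},\gamma_{t_i})^p,$$
where the supremum runs over all partitions of $[a,b]$. A map on $I\setminus\{0\}$ is *$p$-rectifiable* if it is continuous and has finite $\operatorname{Var}_p$ on every band. For $p=1$, this quantity is the length, and we say *rectifiable*.

**Example 1.** A kernel satisfying Condition C may exist although no scale makes $f$ convex. Take the classical example
$$f(x)=x_2/(1+x_1),\qquad K=[0,1]^2 .$$
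Such a kernel is provided by Theorem 4(a) below, with $G(t)=t$ and $Q(x)=(x_1,0)$.

Suppose that $h=G\circ f$ is convex. Then $G$ is convex, so $G'(t)$ exists and is positive for some $t\in(0,1/2)$. Since $h$ is constant on the segment $\{f=t\}$, its gradient is constant inside that segment. This contradicts $\partial h/\partial x_2=G'(t)/(1+x_1)$.

**Example 2.** A G-preinvex function may admit no kernel satisfying Condition C, whatever the scale. On $\mathbb R$, let
$$f(x)=3x^4-8x^3+6x^2,\qquad f'(x)=12x(x-1)^2 .$$
This function is G-preinvex by Theorem 3(a). Under Condition C, Theorem 4(a) would make $G\circ f$ convex on both half-lines. The negative half-line shows that $G$ is then Lipschitz near $f(1)=1$. Hence $(G\circ f)'(1)=0$, which is impossible for a strictly increasing convex function on $[0,\infty)$.

## 3. Main results

The following assumptions are in force, except in Theorem 6, which concerns all continuous functions on a cube:

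(i) $K\subseteq\mathbb R^n$ is closed and convex;

(ii) $f:K\to\mathbb R$ is continuous and nonconstant, its sublevel sets are compact, and $\min f=0$.

For starlike $f$, fix any point $c$ in the relative interior of $S$. Let $U$ be the set of unit vectors $u$ such that $c+ru\in K$ for some $r>0$. The radial function of $C_t$ is
$$\rho_t(u)=\max\{r\ge0:c+ru\in C_t\},\qquad u\in U.$$
We regard $t\mapsto\rho_t$ as a curve of bounded functions with the supremum norm.

**Theorem 1.**

(a) *Let $f$ be starlike and $p\ge1$. Then $f$ is G-preinvex of order $p$ if and only if $t\mapsto\rho_t$ is $p$-rectifiable. In particular, G-preinvexity, semistrict G-preinvexity and rectifiability of this curve are equivalent.*

(b) *Let $f$ be G-preinvex with a single minimizer. Then $f$ is starlike. A scale $G$ can be used in Definition 1, with a suitable kernel, if and only if*
$$\ln G(t)-\ln G(s)\ge\operatorname{Var}_1(\ln\rho;[s,t])\quad\text{for every band }[s,t].\tag{2}$$

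**Theorem 2.** *Let $f$ be quasiconvex with a minimizer in the interior of $K$. The following are equivalent:*

(a) *$f$ is G-preinvex;*

(b) *$t\mapsto C_t$ is rectifiable in the Hausdorff metric;*

(c) *on every band $[a,b]$ there is a continuous nondecreasing function $\varphi$ such that*
$$\operatorname{dist}(y,C_s)\le\varphi(f(y))-\varphi(s)\quad\text{whenever }a\le s\le f(y)\le b.$$

**Theorem 3.**

(a) *Let $f$ be quasiconvex with a minimizer in the interior of $K$. Then $f$ is G-preinvex of order $(n+1)/2$ if and only if every local minimizer of $f$ is global.*

(b) *For each $n\ge2$ there is a strictly quasiconvex $C^\infty$ function on $\mathbb R^n$, satisfying* (ii), *that is not G-preinvex of any order $p<(n+1)/2$.*

The criterion under Condition C needs some notation. Suppose that $S=\{c\}$ and that $f$ increases strictly along every ray from $c$ in $K$. For $r<s<t$ in $I$, let
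$$q(r,s,t)=\sup_u\frac{\rho_t(u)-\rho_s(u)}{\rho_s(u)-\rho_r(u)},$$
where $u$ ranges over the rays on which $f$ attains the value $t$. For a finite set $\pi=\{0=t_0<t_1<\dots<t_N\}\subseteq I$, let
$$G_\pi(t_j)=\sum_{i=1}^{j}\ \prod_{l=1}^{i-1}q(t_{l-1},t_l,t_{l+1}).$$

**Theorem 4.**

(a) *The function $f$ is G-preinvex with a given scale $G$ and some kernel satisfying Condition C if and only if there is a map $Q:K\to S$, equal to the identity on $S$, such that $Q$ is constant and $G\circ f$ is convex on each segment $[y,Q(y)]$.*

(b) *Let $S=\{c\}$. Such a scale and kernel exist if and only if $f$ increases strictly along every ray from $c$, all the numbers $q(r,s,t)$ are finite, and*
$$\sup_{\pi\ni s,t}\ G_\pi(t)/G_\pi(s)<\infty\quad\text{for all }0<s<t\text{ in }I.\tag{3}$$

**Theorem 5.**

(a) *Let $f$ be semistrictly quasiconvex with a minimizer in the interior of $K$. If $f$ is semialgebraic, or if $K=\mathbb R^n$ and $f$ is real analytic, then $f$ is G-preinvex.*

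(b) *If $f$ is pseudoconvex on $K$ and of class $C^1$ near $K$, then $f$ is G-preinvex. If $\nabla f$ is also locally Lipschitz, the scale and kernel can be chosen so that Condition C holds.*

**Theorem 6.** *For $n\ge2$, the G-preinvex functions do not form a Borel subset of $C([0,1]^n)$ with the uniform norm.*

Theorem 1 decides G-preinvexity for every function satisfying (i) and (ii) that is quasiconvex or has a single minimizer. Equality in (2) defines an extremal scale, analogous to Debreu's least concave utility [7]. The equivalence of the semistrict and ordinary classes is elementary (Lemma 1). It does not conflict with the examples in [15], where $G$ and $\eta$ are fixed.

Condition (c) of Theorem 2 is an error bound of Kurdyka–Łojasiewicz type, imposed at the nonminimal levels. The closest earlier work here is that of Bolte et al. [3]. They related the Kurdyka–Łojasiewicz inequality to Hausdorff distances between sublevel sets, and constructed nested planar convex sets of infinite length. Our proof of Theorem 3(b) is a quantitative, $n$-dimensional relative of that construction. The use of parallel bodies and small caps comes from the approximation theory of convex sets [4,9]. The products defining $G_\pi$ adapt the classical convexifiability constructions [6,8,12] to radial functions, and the proof of Theorem 5(a) follows Kurdyka's argument [14].

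Theorem 3 also shows how much the single-weight criterion [15, Theorem 3] depends on Condition C. Fix $\alpha\in(0,1)$. The function in Theorem 3(b) satisfies (1) with $p=(n+1)/2$ and, by Lemma 1, with a kernel for which $y+\eta(x,y)\in S$. Replace $G$ by $G^k$, where $(1-\alpha^p)^k<1-\alpha$. Then every hypothesis of that criterion holds except Condition C. Nevertheless, the function is not G-preinvex for any scale and kernel.

A test assembled from the values of $f$ by countably many continuous operations, limits and comparisons defines a Borel set. Theorem 6 rules out all such tests for general continuous functions.

## 4. Conclusions

Under (i) and (ii), both unknowns in the definition of G-preinvexity have been eliminated for quasiconvex functions and for functions with one minimizer. What remains is the rectifiability of a curve of star-shaped sublevel sets. In the quasiconvex case with an interior minimizer, the local-to-global property is exactly G-preinvexity of order $(n+1)/2$. For general continuous functions of two or more variables, no Borel criterion exists.

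Two questions are not settled here. One is to eliminate the map $Q$ from Theorem 4(a) for quasiconvex functions with several minimizers. The other is to treat unbounded sublevel sets, where the kernel may be arbitrarily long.

## Appendix. Proofs of theorems

We begin with three lemmas.

**Lemma 1.** *Let $G$ be a scale and $h=G\circ f$. Inequality* (1) *holds for some kernel if and only if every $y\in K$ has a target $T\in S$ with*
$$h(y+\lambda(T-y))\le(1-\lambda^p)h(y),\qquad\lambda\in[0,1].\tag{4}$$
*Moreover, $f$ is G-preinvex if and only if it is semistrictly G-preinvex.*

**Proof.** Given a kernel, take $x\in S$ and $T=y+\eta(x,y)$. Then (1) becomes (4), and $\lambda=1$ shows that $T\in S$. Conversely, put $\eta(x,y)=T-y$.

If $f$ is semistrictly G-preinvex, the same choice of $T$ gives (4) with $p=1$ for $y\notin S$, the case $\lambda=1$ following by continuity. For $y\in S$, take $T=y$. Finally, if $f$ is G-preinvex with $(G,\eta)$, then it is semistrictly G-preinvex with $(G^2,\eta)$, because the square is strictly convex. □

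For $p=1$ and a fixed target, (4) is the star-convexity of [17].

**Lemma 2.** *Let $p\ge1$. Suppose that for every band $[a,b]$ there is a continuous nondecreasing $\varphi:I\to\mathbb R$ such that each $y$ with $a\le f(y)\le b$ has a point $T\in S$ satisfying*
$$\varphi(f(y))-\varphi(f(y+\lambda(T-y)))\ge\lambda^p,\qquad\lambda\in[0,1].\tag{5}$$
*Then $f$ is G-preinvex of order $p$.*

**Proof.** For each integer $j$ with $2^j\in I$, let $\varphi_j$ belong to the band $[2^j,2^{j+1}]\cap I$, and put
$$D_j=\operatorname{diam}C_{2^{j+1}},\qquad d_j=\operatorname{dist}(S,\{f\ge2^j\})>0.$$
Choose a continuous nondecreasing $\Phi$ on $I\setminus\{0\}$ such that, for all these $j$,
$$\Phi-(D_j/d_{j-1})\varphi_j\ \text{ is nondecreasing on }[2^{j-1},2^{j+1}]\cap I,\tag{6}$$
$$\Phi(2^j)-\Phi(2^{j-1})\ge|\ln D_j|+|\ln d_{j-2}|.\tag{7}$$
To obtain $\Phi$ on a dyadic interval, add a sufficiently steep linear function to the at most two relevant multiples of the $\varphi_j$. Then match the additive constants.

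Let $t=f(y)\in[2^j,2^{j+1}]$, and take $T$ from (5). For $0<\lambda<1$, put $z=y+\lambda(T-y)$ and $s=f(z)$. By (5), $s<t$. We claim that, if $s>0$,
$$\Phi(t)-\Phi(s)\ge-\ln(1-\lambda^p).\tag{8}$$
Let $2^i\le s<2^{i+1}$. Then
$$d_i\le\|z-T\|\le(1-\lambda)D_j\le(1-\lambda^p)D_j .$$

Case (i): $i\ge j-1$. By (5) and (6),
$$-\ln(1-\lambda^p)\le\frac{\lambda^p}{1-\lambda^p}\le\frac{D_j}{d_{j-1}}\lambda^p\le\Phi(t)-\Phi(s).$$

Case (ii): $i\le j-2$. The interval $[s,t]$ contains $[2^{i+1},2^{i+2}]$ and $[2^{j-1},2^j]$, which either coincide or have disjoint interiors. In both situations, (7) gives
$$\Phi(t)-\Phi(s)\ge\ln(D_j/d_i)\ge-\ln(1-\lambda^p).$$

This proves (8). Hence the scale $G(t)=te^{\Phi(t)}$, $G(0)=0$, satisfies (4). The cases $s=0$ and $\lambda\in\{0,1\}$ are trivial, and for $y\in S$ we take $T=y$. □

**Lemma 3.**

(a) ([11, Proposition 5.8]) *If $\gamma$ is a continuous curve in a metric space with $\operatorname{Var}_p(\gamma;[a,b])<\infty$, then $t\mapsto\operatorname{Var}_p(\gamma;[a,t])$ is continuous.*

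(b) (Hurewicz; see [13, Sections 27 and 33]) *In the space of nonempty compact subsets of $[0,1]$ with the Hausdorff metric, the sets containing an irrational number form a non-Borel family.*

**Proof of Theorem 1.** (a) Suppose that (4) holds. Since $S$ is compact and convex and $c$ lies in its relative interior, there is $\kappa\in(0,1)$ such that every $T\in S$ has a partner $T'\in S$ with $c=\kappa T+(1-\kappa)T'$.

Let $T$ be a target of $y$. The point $y+\lambda(c-y)$ lies on the segment joining $T'$ to $y+\mu(T-y)$, where
$$\mu=\frac{\kappa\lambda}{1-\lambda+\kappa\lambda}\ge\kappa\lambda .$$
As $f$ is starlike, (4) gives
$$h(y+\lambda(c-y))\le(1-\kappa^p\lambda^p)h(y).\tag{9}$$

Fix a band $[a,b]$, and let $R=\max_{x\in C_b}\|x-c\|$. Suppose that $a\le s<t\le b$ and $\rho_s(u)<\rho_t(u)$. Put
$$y=c+\rho_t(u)u,\qquad z=c+\rho_s(u)u.\tag{10}$$
Then $s<f(y)\le t$, and $f(z)=s$ by continuity. Also $z=y+\lambda(c-y)$ with $\lambda\ge(\rho_t(u)-\rho_s(u))/R$. By (9),
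$$G(t)-G(s)\ge h(y)-h(z)\ge\kappa^p\lambda^pG(a).$$
Taking the supremum over $u$, we obtain
$$\|\rho_t-\rho_s\|_\infty^p\le\frac{R^p}{\kappa^pG(a)}\,(G(t)-G(s)).$$
Thus the curve is $p$-rectifiable.

Conversely, suppose that it is $p$-rectifiable, and fix a band $[a,b]$. Let $V(t)=\operatorname{Var}_p(\rho;[a/2,t])$ on $[a/2,b]$, extended by constants outside this interval. By Lemma 3(a), $V$ is continuous. Put
$$d=\operatorname{dist}(S,\{f\ge a\}),\qquad\varphi(t)=d^{-p}V(t)+2t/a.$$
We verify (5) with $T=c$.

Let $t=f(y)\in[a,b]$, $u=(y-c)/\|y-c\|$, $z=y+\lambda(c-y)$ and $s=f(z)\le t$. If $s<a/2$, the linear part of $\varphi$ already gives (5). Otherwise, $\|z-c\|>\rho_{s'}(u)$ for all $0<s'<s$, so continuity of the curve gives $\|z-c\|\ge\rho_s(u)$. Hence
$$\lambda d\le\|y-z\|\le\rho_t(u)-\rho_s(u)\le(V(t)-V(s))^{1/p}.$$
This is (5), and Lemma 2 applies. The assertion on semistrict G-preinvexity follows from Lemma 1.

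(b) The only possible target is $c$. By Lemma 1, a scale is usable exactly when
$$h(c+\mu(y-c))\le\mu h(y),\qquad y\in K,\ \mu\in[0,1].\tag{11}$$
Since some scale is usable, $f$ increases strictly along rays from $c$. In particular, $f$ is starlike and $\|y-c\|=\rho_{f(y)}(u)$ on the ray with direction $u$.

It follows that (11) is implied by
$$G(t)/G(s)\ge\rho_t(u)/\rho_s(u)\quad\text{for all }u\in U\text{ and }0<s<t\text{ in }I.$$
The converse follows by applying (11) to the points (10). Thus (11) is equivalent to
$$\ln G(t)-\ln G(s)\ge\|\ln\rho_t-\ln\rho_s\|_\infty$$
for all such $s,t$. Summing over partitions shows that this is equivalent to (2). □

**Proof of Theorem 2.** Since $S$ meets the interior of $K$, its relative interior point $c$ is interior to $K$. Let $B$ be the closed unit ball. For a band $[a,b]$, choose $r,R>0$ with
$$c+rB\subseteq C_a\subseteq C_b\subseteq c+RB .$$
For $a\le s\le t\le b$, let $H=H(s,t)$ be the Hausdorff distance between $C_s$ and $C_t$. Convexity gives
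$$C_t-c\subseteq(C_s-c)+HB\subseteq(1+H/r)(C_s-c).$$
Therefore
$$H(s,t)\le\|\rho_t-\rho_s\|_\infty\le(R/r)H(s,t).\tag{12}$$
By Theorem 1, (a) and (b) are equivalent.

Condition (c) says precisely that $H(s,t)\le\varphi(t)-\varphi(s)$ on the band. This implies (b), and it follows from (b) when $\varphi$ is the arc length. □

**Proof of Theorem 3.** (a) If (4) holds, no point outside $S$ is a local minimizer.

Conversely, assume that all local minimizers are global. For $t>0$, the set $C_t$ is then the closure of $\bigcup_{s<t}C_s$, and it always equals $\bigcap_{s>t}C_s$. By compactness, $t\mapsto C_t$ is continuous in the Hausdorff metric.

Put $v(t)=\operatorname{vol}(C_t+B)$. Let $s<t$ lie in a band, with $H=H(s,t)>0$. Choose $y\in C_t$ at distance $H$ from $C_s$. Let $y'$ be its projection onto $C_s$, and put $e=(y-y')/H$. Then
$$C_s+B\subseteq\{x:\langle x-y,e\rangle\le1-H\},\qquad y+B\subseteq C_t+B .$$
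So $(C_t+B)\setminus(C_s+B)$ contains the interior of a cap of $y+B$ of height $H_1=\min\{H,1\}$. This cap contains a cone of height $H_1$ and base radius $\sqrt{H_1}$. Its volume is therefore at least $\gamma_nH_1^{(n+1)/2}$, with $\gamma_n>0$.

Since $H$ is bounded on the band, there is a constant $A$ such that
$$H(s,t)^{(n+1)/2}\le A\,(v(t)-v(s)).$$
Summing over partitions and using (12), we find that $t\mapsto\rho_t$ is $(n+1)/2$-rectifiable. Theorem 1 applies.

(b) We prescribe the radial functions about $c=0$. For each $j\ge1$, choose $N_j\ge\gamma2^{j(n-1)}$ smooth functions $b_{j,i}\ge0$ on the unit sphere, with pairwise disjoint supports, such that
$$\max b_{j,i}=4^{-j},\qquad\|b_{j,i}\|_{C^2}\le\Gamma .$$
Here $\gamma,\Gamma>0$ depend only on $n$. Such functions are obtained by rescaling one bump to disjoint caps of radius comparable to $2^{-j}$.

Starting at $t=1$, lay end to end $M_j=\lfloor4^j/j^2\rfloor$ intervals of length $4^{-j}$, for $j=1,2,\dots$. They fill a bounded interval $[1,t_\infty)$. On each interval of length $4^{-j}$, set
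$$\rho_t(u)=t+\varepsilon\chi(t)\sum_{i=1}^{N_j}\chi_i(t)b_{j,i}(u).$$
The smooth nondecreasing functions $\chi_i$ rise from $0$ to $1$ on pairwise disjoint subintervals strictly inside the first half. The smooth nonincreasing function $\chi$ falls from $1$ to $0$ strictly inside the second half, with $|\chi'|\le4^{j+1}$. For all other $t\ge0$, set $\rho_t=t$.

The function $\rho$ is jointly continuous. For $t\ne t_\infty$ it is smooth, and $\partial_t\rho\ge1-4\varepsilon$. Also $\|\rho_t-t\|_{C^2}\le\varepsilon\Gamma$. Fix $\varepsilon\in(0,1/4)$ so small that all the hypersurfaces $\{\rho_t(u)u:\|u\|=1\}$, $t>0$, have positive principal curvatures. They then bound strictly convex bodies.

The equations $\rho_{f_0(x)}(x/\|x\|)=\|x\|$ and $f_0(0)=0$ define a continuous, strictly quasiconvex function $f_0$ with compact sublevel sets. By the implicit function theorem, $f_0$ is smooth wherever $f_0\notin\{0,t_\infty\}$.

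Each rise of a function $\chi_i$ moves $\rho$ by at least $\varepsilon4^{-j}$ in norm. Hence, for $p<(n+1)/2$,
$$\operatorname{Var}_p(\rho;[1,t_\infty])\ge\sum_jM_jN_j(\varepsilon4^{-j})^p\ge\frac{\gamma\varepsilon^p}{2}\sum_j\frac{2^{j(n+1-2p)}}{j^2}=\infty .$$
By Theorem 1, $f_0$ is not G-preinvex of order $p$.

It remains to make the function smooth. Choose smooth nondecreasing functions $\psi_i$, $i\ge1$, with $\psi_i(0)=0$, whose derivatives have compact support in $(0,\infty)\setminus\{t_\infty\}$ and have no common zero in that set. Each $\psi_i\circ f_0$ is smooth and is constant outside a compact set. Multiplying by positive constants, we may assume that $\|\psi_i\circ f_0\|_{C^i}\le2^{-i}$.

Let $\psi_0$ be smooth, nondecreasing, unbounded, and zero on $[0,t_\infty+1]$. Then $\psi=\sum_{i\ge0}\psi_i$ is an increasing homeomorphism of $[0,\infty)$, and $f=\psi\circ f_0$ is of class $C^\infty$. Composition with $\psi$ affects neither strict quasiconvexity nor Definition 2. □

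**Proof of Theorem 4.** (a) Write $h=G\circ f$, and suppose that a kernel satisfying Condition C is given. Fix $x\in S$ and put
$$y_\lambda=y+\lambda\eta(x,y),\qquad Q_0(y)=y_1\in S.$$
The second identity of Condition C gives $Q_0(y_\lambda)=Q_0(y)$. For $0\le\lambda<\mu\le1$, it also gives
$$y_\mu=y_\lambda+\frac{\mu-\lambda}{1-\lambda}\,\eta(x,y_\lambda).$$
The first identity now yields $\eta(y_\lambda,y_\mu)=y_\lambda-y_\mu$. Hence $h$ is convex on $[y,Q_0(y)]$. Let $Q(y)$ be the first point of $S$ on this segment, starting from $y$. This map has the required properties.

Conversely, let $Q$ be given. The only point of $S$ on $[y,Q(y)]$ is $Q(y)$, so the convex function $h$ decreases strictly along this segment. Call $x$ and $y$ *linked* if $x\in[y,Q(y)]$ or $y\in[x,Q(x)]$. Any two points of one segment $[y,Q(y)]$ are linked.

Define $\eta(x,y)=T(x,y)-y$, where

1. $T(x,y)=x$ if $x$ and $y$ are linked;
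2. $T(x,y)=y$ if they are not linked and $h(y)\le h(x)$;
3. otherwise, $T(x,y)$ is the unique point of $[y,Q(y)]$ at which $h$ equals $h(x)$.

In each case $h$ is convex on $[y,T(x,y)]$ and $h(T(x,y))\le h(x)$. This gives the inequality of Definition 1.

Condition C amounts to
$$T(y,z)=y,\qquad T(x,z)=T(x,y)\qquad\text{for all }z\in[y,T(x,y)].$$
The first equality holds because $y$ and $z$ are linked. The second is immediate in cases 1 and 2.

In case 3 we have $h(z)\ge h(x)$, and $x$ is not linked to $z$. Indeed, $x\in[z,Q(z)]$ would link $x$ to $y$. Likewise, $z\in[x,Q(x)]$ would force $z=x$ by strict monotonicity, again linking $x$ to $y$. Thus $T(x,z)$ is the point of $[z,Q(y)]$ with value $h(x)$, which is $T(x,y)$.

(b) Now $Q\equiv c$, so we seek a scale for which $h$ is convex on every ray from $c$. This forces $f$ to increase strictly along the rays. Given that property, convexity on all rays is equivalent to
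$$G(t)-G(s)\ge q(r,s,t)\,(G(s)-G(r)),\qquad r<s<t\text{ in }I.\tag{13}$$

Suppose that (13) holds. Then $q$ is finite, and the ratios
$$\frac{G(t_i)-G(t_{i-1})}{G_\pi(t_i)-G_\pi(t_{i-1})}$$
are nondecreasing in $i$. So are their running weighted averages $G(t_j)/G_\pi(t_j)$. Hence $G_\pi(t)/G_\pi(s)\le G(t)/G(s)$, which proves (3).

Conversely, assume the stated conditions and fix $t_*>0$ in $I$. For each $t>0$, the numbers $G_\pi(t)/G_\pi(t_*)$, with $\pi\ni t,t_*$, lie in a compact subset of $(0,\infty)$. Direct the sets $\pi$ by inclusion. By Tychonoff's theorem, a subnet of $G_\pi/G_\pi(t_*)$ converges pointwise to a function $G$ with $G(0)=0$ and $G>0$ elsewhere.

On any ray $u$, the points $(\rho_{t_j}(u),G_\pi(t_j))$, for the levels attained on that ray, have nondecreasing consecutive slopes. The convexity inequality therefore holds for any three of them, and it passes to the limit. Thus $G\circ f$ is convex on each ray, vanishes at $c$, and is positive elsewhere. It is consequently strictly increasing on the ray, and continuous except possibly at the far endpoint.

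Some ray carries all the levels in $I$: take a ray through a maximizer if $K$ is compact, and a half-line in $K$ otherwise. Hence $G$ is strictly increasing, and continuous except possibly at $\max I$. Replacing its value there by the left limit preserves convexity on the rays and produces a scale. □

**Proof of Theorem 5.** (a) A continuous semistrictly quasiconvex function is quasiconvex, and its local minimizers are global. As in the proof of Theorem 3(a), $t\mapsto C_t$ is continuous.

On a band $[a,b]$, consider the support function
$$\sigma(t,u)=\max_{x\in C_t}\langle x,u\rangle,\qquad\|u\|=1.$$
It is continuous, nondecreasing in $t$, and $R$-Lipschitz in $u$ for some $R$. Under either hypothesis it is definable in an o-minimal structure, namely the semialgebraic or the globally subanalytic one. We use two facts from [22]: a definable family of nonempty sets has a definable selection, and a definable function of one variable is $C^1$ and monotone on each of finitely many intervals that cover its domain up to a finite set.

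The right derivative $\sigma'(t,u)\in[0,\infty]$ in $t$ exists, and $g(t)=\sup_u\sigma'(t,u)$ is definable. Suppose that $\int_a^bg=\infty$. Then some subinterval $(t_0,t_1)$ carries a real-valued definable function $g_1<g$ with infinite integral. Indeed, we may take $g-1$ on a suitable interval where $g$ is finite, or $1/(t-t_0)$ on an interval where it is infinite.

Select a definable $u(t)$ with $\sigma'(t,u(t))>g_1(t)$, and put $w(t)=\sigma(t,u(t))$. Except at finitely many points,
$$g_1(t)<\sigma'(t,u(t))\le w'(t)+R\|u'(t)\|.$$
The right side is integrable, because $w$ and the coordinates of $u$ are bounded and piecewise monotone. This is a contradiction, so $g$ is integrable.

Each $\sigma(\cdot,u)$ is continuous and piecewise $C^1$. Hence
$$H(s,t)=\max_u\,(\sigma(t,u)-\sigma(s,u))\le\int_s^tg ,$$
and Theorem 2 applies.

(b) Fix $c\in S$. Pseudoconvexity gives $\langle\nabla f(y),y-c\rangle>0$ for $y\notin S$. So on each ray from $c$, the function $f$ vanishes on an initial segment and then increases strictly. For a band $[a,b]$, the quotient
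$$\bigl(f(y)-f(y+\lambda(c-y))\bigr)/\lambda$$
extends to a positive continuous function on the compact set $\{a\le f\le b\}\times[0,1]$. Thus (5) holds with $p=1$ and a linear $\varphi$, and Lemma 2 applies.

Now let $\nabla f$ be locally Lipschitz, and write $g(r)=f(c+ru)$. For each dyadic band there are $\delta,L>0$, independent of $u$, such that $g'\ge\delta$ and $|g''|\le L$ almost everywhere while $g$ lies in the band. Choose a continuous $\omega\ge0$ on $I\setminus\{0\}$ that dominates $L/\delta^2$ on each such band. Fix $t_*>0$ in $I$, and define the scale
$$G(t)=\int_0^t\exp\Bigl(\int_{t_*}^{s}\omega\Bigr)\,ds .$$
Where $g>0$, the function $\ln (G\circ g)'$ is locally Lipschitz, with derivative $\omega(g)g'+g''/g'\ge0$ almost everywhere. Hence $G\circ g$ is convex there. Theorem 4(a) applies, with $Q(y)$ the first point of $S$ on $[y,c]$. □

**Proof of Theorem 6.** By Lemma 1, G-preinvexity is unaffected by invertible affine changes of variables and by adding variables on which $f$ does not depend. It therefore suffices to work on $K=[-1,1]\times[-20,20]$. Distances in this proof refer to the norm $|y|=|y_1|+|y_2|$.

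Write $T_\theta=(1,\theta)$, and enumerate the rationals of $[0,1]$ as $\theta_1,\theta_2,\dots$. For $j,k\ge1$, put
$$P_j=4^{-j}T_{\theta_j},\qquad Z=\{0,P_1,P_2,\dots\},\qquad\varepsilon_k=10^{-k},\qquad m_k=(-2\varepsilon_k,0).$$
Define
$$\beta(y)=\sup_k\max\{\varepsilon_k-|y-m_k|,0\},$$
$$F_1(y)=-10y_1-\beta(y),\qquad F_2(y)=-50\operatorname{dist}(y,Z),\qquad F=\max\{F_1,F_2\}.$$
The function $\beta$ is $1$-Lipschitz, and the balls on which it is positive are disjoint. In the $k$th ball, $F_1\ge9\varepsilon_k$ and $|y|\le3\varepsilon_k$. Hence
$$F(y)=F_1(y)\ge|y|\quad\text{if }\beta(y)>0.\tag{14}$$
Also $|F|\le10$ on $K$, and $F(0)=0$.

For a nonempty compact set $E\subseteq[0,1]$, let $E'=E\cup\{-20,20\}$ and
$$g_E(y)=100(1-y_1)+\operatorname{dist}(y_2,E')/20,\qquad f_E=\min\{20+F,\ g_E\}.$$
The minimum of $f_E$ is $0$, attained exactly at the points $T_\theta$ with $\theta\in E'$. Where $y_1\le1/2$, we have $f_E=20+F$. The map $E\mapsto f_E$ is continuous into $C(K)$. By Lemma 3(b), it suffices to prove that *$f_E$ is G-preinvex if and only if $E$ contains an irrational number.*

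*Necessity.* Suppose that (4) holds with $p=1$. For small $\lambda>0$,
$$F(m_k+\lambda(T_{\pm20}-m_k))=F(m_k)+\lambda(11-18\varepsilon_k)>F(m_k).$$
Thus the target of $m_k$ lies in $\{1\}\times E$. Along a subsequence these targets converge to some $T_\theta$ with $\theta\in E$, while $m_k\to0$.

Passing to the limit in (4) gives $h(\lambda T_\theta)\le(1-\lambda)h(0)$. Hence $F(\lambda T_\theta)<0$ for $0<\lambda\le1/2$. Since $F(P_j)\ge0$ for every $j$, the number $\theta$ is irrational.

*Sufficiency.* Let $\theta\in E$ be irrational. The function
$$e(\lambda)=\frac\lambda2\min_{\lambda\le\mu\le1}\operatorname{dist}(\mu T_\theta,Z)$$
is continuous and strictly increasing on $[0,1]$, with $e(0)=0$. Choose an odd, continuous, nondecreasing $\psi$ with $\psi(e(\lambda))=\lambda$. For a band $[a,b]$, put
$$\varphi(t)=\psi(t-20)+(2+1/a)t .$$
We verify (5) with $p=1$, writing $z=y+\lambda(T-y)$. There are three cases.

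Case (i): $f_E(y)=g_E(y)$. Let $T=T_w$, where $w$ is a point of $E'$ nearest to $y_2$. Then
$$f_E(z)\le g_E(z)\le(1-\lambda)g_E(y)\le f_E(y)-a\lambda ,$$
which gives (5).

In the other two cases, $f_E(y)=20+F(y)<g_E(y)$, and we use $f_E(z)\le20+F(z)$.

Case (ii): $\beta(y)>0$. Let $T=T_\theta$. The first coordinate of $T-y$ is at least $1$, and $|T-y|\le3$. Hence $F_1(z)\le F(y)-7\lambda$, which settles the case $F(z)=F_1(z)$.

Otherwise, $F(z)=F_2(z)\le0$. By (14),
$$2e(\lambda)\le\operatorname{dist}(\lambda T_\theta,Z)\le\operatorname{dist}(z,Z)+|y|\le-F(z)+F(y).$$
One of the nonnegative numbers $-F(z)$ and $F(y)$ is therefore at least $e(\lambda)$. So $\psi(F(y))-\psi(F(z))\ge\lambda$, and (5) holds.

Case (iii): $\beta(y)=0$. From $10\le g_E(y)\le100(1-y_1)+1$ we get $1-y_1\ge0.09$. Put
$$W_j=\{x:5|x-P_j|<x_1\}.$$
Every $x\in W_j$ satisfies $|x-P_j|<4^{-j-1}$. Say that $W_j$ *obstructs* $T_{20}$ if it meets $[y,T_{20}]$ and $y_2<4^{-j}\theta_j$. Say that it obstructs $T_{-20}$ if it meets $[y,T_{-20}]$ and $y_2>4^{-j}\theta_j$.

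At least one of these two targets is unobstructed. Suppose instead that $W_i$ obstructs $T_{20}$ and $W_j$ obstructs $T_{-20}$. Then $i\ne j$, and $0<y_2<\Lambda:=\max\{4^{-i},4^{-j}\}$. Choose a meeting point on each segment. Their second coordinates differ from $y_2$ by less than $2\Lambda$, and both segments have slope at least $19/2$ in absolute value. So both first coordinates lie in $[y_1,y_1+4\Lambda/19]$. But one of them exceeds $3\Lambda/4$ and the other is below $5\Lambda/16$. Since $7/16>4/19$, this is a contradiction.

Let $T\in\{T_{20},T_{-20}\}$ be unobstructed. First,
$$F_1(z)\le-10z_1=F_1(y)-10(1-y_1)\lambda\le F(y)-0.9\lambda .$$
If $[y,T]$ misses $W_j$, then $-50|z-P_j|\le-10z_1$, so this quantity obeys the same bound.

If $[y,T]$ meets $W_j$, then the second coordinate moves away from that of $P_j$ along the whole segment. In particular $|y_2|<1$, and
$$|z-P_j|\ge|y-P_j|+19\lambda-2\lambda .$$
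Thus $-50|z-P_j|\le F(y)-850\lambda$.

Since $F_2(z)=\sup_j(-50|z-P_j|)$, we conclude that $F(z)\le F(y)-0.9\lambda$. This gives (5).

By Lemma 2, $f_E$ is G-preinvex. □
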